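\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[section]{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\title{Quantum determinant sampling without parity computations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kerenidis and Prakash proved that the determinant distribution of an $n\times d$ matrix can be sampled, after $O(nd^{2})$ classical pre-processing, by a quantum circuit with $O(nd\log n)$ gates and depth $O(d\log n)$. We give a short proof that uses only the elementary properties of determinants. The difficulty in the theorem is that a rotation of two distant rows acts on the minors with a sign, which depends on all the qubits in between. This sign is irrelevant when the rows in between are zero, and a standard parallel QR factorization needs no other rotations. Running that factorization backwards gives a sampler with at most $2nd$ two-qubit gates in $3d\lceil\log_{2}(n/d)\rceil$ layers. It uses no parity circuits, no anti-commuting operators and no separate orthogonalization step.
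\end{abstract}

\section{Introduction}

Determinant sampling selects a diverse set of rows from a matrix, and is used in randomized algorithms for regression and low rank approximation \cite{DM21}. The input is a matrix $A\in\R^{n\times d}$ of rank $d$. The output is a set $S\subseteq[n]$ of size $d$, drawn with probability
\[
\Pr[S]=\frac{\det(A_{S})^{2}}{\det(A^{T}A)},
\]
where $A_{S}$ consists of the rows indexed by $S$ in increasing order. A quantum computer can solve this problem by preparing and measuring a state whose amplitudes are proportional to the minors of $A$.

\begin{defn}
For $A\in\R^{n\times d}$, the unnormalized subspace state of $A$ is the $n$-qubit vector
\[
\ket{A}=\sum_{|S|=d}\det(A_{S})\ket{S},
\]
where $\ket{S}$ is the standard basis state with ones exactly at the positions in $S$.
\end{defn}

Kerenidis and Prakash \cite{KP22} showed that $O(nd^{2})$ classical operations suffice to construct a determinant sampling circuit with $O(nd\log n)$ gates and depth $O(d\log n)$. Their abstract gives the gate count as $O(nd)$. We prove the following sharper form of both statements. The $RBS$ gate in it is the two-qubit gate that rotates the span of $\ket{10}$ and $\ket{01}$.

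\begin{theorem}[Quantum determinant sampling]\label{thm:main}
Let $A\in\R^{n\times d}$ have rank $d$. With $O(nd^{2})$ classical operations one can construct a circuit on $n$ qubits, consisting of at most $2nd$ $RBS$ gates and of depth at most $3d\lceil\log_{2}(n/d)\rceil$, that maps $\ket{1^{d}0^{n-d}}$ to $\pm\ket{A}/\sqrt{\det(A^{T}A)}$. Measuring this state in the standard basis gives an exact sample from the determinant distribution of $A$.
\end{theorem}

\noindent The input state costs one layer of $d$ bit flips. The model is the same as in \cite{KP22}: gates have exact real parameters and may act on any pair of qubits, and classical cost counts operations on real numbers, including square roots.

Subspace states are known in physics as Slater determinants. The usual way to prepare one is to triangularize $A$ by Givens rotations and undo the rotations on the quantum computer \cite{W15,K18,J18}. A rotation of consecutive rows acts on $\ket{A}$ as a two-qubit gate, but circuits restricted to such rotations have depth linear in $n$. A rotation of distant rows $p<q$ is in general not a two-qubit gate, because the direction in which it turns the amplitudes depends on the parity of the qubits between $p$ and $q$. These parities are the obstacle to depth $O(d\log n)$.

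The proof in \cite{KP22} computes the parities. It defines a long-range fermionic gate, determines its action on subspace states, and assembles such gates into a Clifford loader, which is shown to add one column to a subspace state. A pair of mutually recursive circuits then shares the parity computations among the levels of the loader. Chee, Leykam, Mak and Angelakis \cite{C23} compute each parity separately and obtain depth $O(d\log^{2}n)$. Fanuel and Bardenet \cite{FB25} give a concise analysis of a product of loaders, and use the circuits of \cite{KP22} for the depth bound.

Our proof chooses the rotations so that no parity is needed. If a row of $A$ is zero, then the corresponding qubit of $\ket{A}$ is $\ket{0}$ and contributes nothing to any parity. A rotation that reaches across zero rows only is therefore a two-qubit gate, whatever its range. So we eliminate whole rows instead of whole columns: any $2d$ rows can be compressed into $d$ rows in $O(d)$ parallel steps, and doing this throughout the matrix halves the number of rows that remain. Table \ref{tab} compares the resulting circuit with earlier ones.

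\begin{table}[ht]
\centering
\small
\begin{tabular}{|l|c|c|l|}
\hline
\textbf{Method} & \textbf{Gates} & \textbf{Depth} & \textbf{Long-range rotations}\\
\hline
Consecutive rows \cite{J18} & $O(nd)$ & $O(n)$ & not used\\
Clifford loaders \cite{KP22} & $O(nd)$ & $O(d\log n)$ & shared parity circuits\\
Clifford loaders \cite{C23} & $O(nd\log n)$ & $O(d\log^{2}n)$ & one parity circuit each\\
Parallel QR \cite{BFF24} & $O(nd)$ & $O(d\log n)$ & general Givens operators\\
Theorem \ref{thm:main} & $\le 2nd$ & $\le 3d\lceil\log_{2}(n/d)\rceil$ & one $RBS$ gate each\\
\hline
\end{tabular}
\caption{Circuits for subspace states. All take $O(nd^{2})$ pre-processing on a general matrix.}\label{tab}
\end{table}

The closest earlier work is that of Bardenet, Fanuel and Feller \cite{BFF24}, who proposed building the sampler from parallel QR factorizations. The factorization we use is also known. It is the tall-and-skinny QR tree of Demmel, Grigori, Hoemmen and Langou \cite{D12}, with the schedule of Sameh and Kuck \cite{SK78} at each node. B\"artschi and Eidenbenz \cite{BE22} use a tree of the same shape to prepare Dicke states. A parallel factorization by itself bounds only the number of layers of row rotations. Our contribution is the observation that, for this order of elimination, every row rotation is a single two-qubit gate. For $d=1$ this is the known fact that the unary data loader \cite{J21} needs no parity gates, as noted in \cite{KP22}. We are not aware of an earlier use of it for general $d$.

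The paper has the following plan. Section \ref{sec:states} proves the observation about zero rows, Section \ref{sec:givens} compresses $2d$ rows into $d$, and Section \ref{sec:sampling} combines the two to prove Theorem \ref{thm:main}. These sections rely on no cited result. Section \ref{sec:loaders} is not needed for the theorem. It recovers, by a short induction, the two further uses that \cite{KP22} makes of Clifford loaders: linear pre-processing for matrices with orthonormal columns, and a shallow circuit for topological data analysis. We do not treat the separate result of \cite{KP22} on singular value estimation.

\section{Subspace states and zero rows}\label{sec:states}

This section identifies the row rotations that we will implement by one gate. Write $c=\cos\theta$ and $s=\sin\theta$, and let $a_{1},\dots,a_{n}$ be the rows of $A$.

\begin{defn}
The Givens rotation of rows $p<q$ by the angle $\theta$ replaces $(a_{p},a_{q})$ with $(ca_{p}-sa_{q},\;sa_{p}+ca_{q})$. It is \emph{unobstructed} if $a_{i}=0$ for all $i$ with $p<i<q$.
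\end{defn}

\noindent The gate $RBS_{pq}(\theta)$ acts on qubits $p$ and $q$. It fixes $\ket{00}$ and $\ket{11}$, and maps
\[
u\ket{10}+v\ket{01}\;\longmapsto\;(cu-sv)\ket{10}+(su+cv)\ket{01}.
\]
Its inverse is $RBS_{pq}(-\theta)$.

\begin{lemma}\label{lem:zero}
If $A'$ is obtained from $A$ by an unobstructed rotation of rows $p<q$ by $\theta$, then $\ket{A'}=RBS_{pq}(\theta)\ket{A}$.
\end{lemma}

\begin{proof}
If $S$ contains neither $p$ nor $q$, then $A'_{S}=A_{S}$. If it contains both, then $A'_{S}$ is $A_{S}$ multiplied by a matrix of determinant $1$. In both cases the amplitude of $\ket{S}$ is unchanged, as it is under the gate.

The other sets come in pairs $T\cup p$ and $T\cup q$, where $|T|=d-1$ and $p,q\notin T$. For these we need
\begin{align*}
\det(A'_{T\cup p})&=c\det(A_{T\cup p})-s\det(A_{T\cup q}),\\
\det(A'_{T\cup q})&=s\det(A_{T\cup p})+c\det(A_{T\cup q}).
\end{align*}
If $T$ has an element between $p$ and $q$, then all four matrices have a zero row, and both equations read $0=0$. Otherwise $p$ has the same position in $T\cup p$ as $q$ has in $T\cup q$. The four matrices then differ only in the row at that position, and the equations express the linearity of the determinant in that row.
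\end{proof}

\section{Compressing rows with Givens rotations}\label{sec:givens}

The second ingredient is the textbook QR factorization by rotations, scheduled as in \cite{SK78}. We include its proof. A \emph{layer} is a set of rotations that act on disjoint pairs of rows.

\begin{lemma}\label{lem:qr}
Let $B\in\R^{m\times d}$ with $d<m\le 2d$. There are at most $2d^{2}$ rotations of consecutive rows, arranged in at most $3d$ layers, that make the last $m-d$ rows of $B$ zero. They can be found and applied with $O(d^{3})$ operations.
\end{lemma}

\begin{proof}
For $j=1,\dots,d$, and within this for $i=m,m-1,\dots,j+1$, apply a rotation $G_{ij}$ of rows $i-1$ and $i$ that makes the entry $(i,j)$ zero. At that moment both rows vanish in the columns before $j$, so the zeros created earlier survive. The result is upper triangular. There are at most $md\le 2d^{2}$ rotations, and each costs $O(d)$ operations.

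Place $G_{ij}$ in layer $m-i+2j-1$, a number between $1$ and $m+d-2<3d$. If a later rotation $G_{i'j'}$ shares a row with $G_{ij}$, then either $j'=j$ and $i'=i-1$, or $j'>j$ and $i'\le i+1$. In both cases it lies in a strictly later layer. Hence the rotations in a layer are disjoint, and applying the layers in order gives the same result.
\end{proof}

\section{Quantum determinant sampling}\label{sec:sampling}

Algorithm \ref{alg} applies Lemma \ref{lem:qr} along a binary tree. Its classical part is run once, and only the last step is repeated for each sample.

\begin{algorithm}[H]
\caption{Determinant sampling with $RBS$ gates.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A matrix $A\in\R^{n\times d}$ of rank $d$.
\ENSURE A set $S$ drawn with probability $\det(A_{S})^{2}/\det(A^{T}A)$.
\STATE Cut the rows into $\lceil n/d\rceil$ consecutive groups of $d$ rows, the last possibly shorter. Mark every group as live.
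\WHILE{more than one group is live}
\STATE Pair the first live group with the second, the third with the fourth, and so on. If their number is odd, the last stays unpaired.
\STATE Apply Lemma \ref{lem:qr} to the rows of each pair, taken in increasing order. This makes the second group of the pair zero. Mark that group as dead.
\ENDWHILE
\STATE Form a circuit $W$ by replacing each rotation of rows $p<q$ by $\theta$ with the gate $RBS_{pq}(\theta)$.
\STATE Prepare $W^{-1}\ket{1^{d}0^{n-d}}$, measure in the standard basis, and output the positions of the ones.
\end{algorithmic}
\end{algorithm}

\noindent For example, let $n=8$ and $d=2$. The first round works on rows $(1,2,3,4)$ and $(5,6,7,8)$, and the second on rows $(1,2,5,6)$. The only long-range rotations join rows $2$ and $5$, and by then rows $3$ and $4$ are zero.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Dead rows are zero and are never touched again. Every rotation acts on two live rows with no live row between them, so it is unobstructed. At the end only the first group is live, so the rotations have turned $A$ into $\left(\begin{smallmatrix}R\\0\end{smallmatrix}\right)$ for some $R\in\R^{d\times d}$. Applying Lemma \ref{lem:zero} to each rotation in turn gives
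\[
W\ket{A}=\det(R)\,\ket{1^{d}0^{n-d}}.
\]
Rotations preserve $A^{T}A$, so $\det(R)^{2}=\det(A^{T}A)\neq0$. Therefore $W^{-1}\ket{1^{d}0^{n-d}}=\pm\ket{A}/\sqrt{\det(A^{T}A)}$, and the measurement has the required distribution. The circuit $W^{-1}$ consists of the gates of $W$ in reverse order, with their angles negated.

Each round takes $k$ live groups to $\lceil k/2\rceil$, so there are $\lceil\log_{2}(n/d)\rceil$ rounds. The pairs in a round are disjoint, so a round has depth at most $3d$. Each use of Lemma \ref{lem:qr} kills one group, so it is used $\lceil n/d\rceil-1<n/d$ times. This gives at most $2nd$ gates and $O(nd^{2})$ classical operations.
\end{proof}

\section{Logarithmic depth Clifford loaders}\label{sec:loaders}

The proof of Theorem \ref{thm:main} is complete, and it made no use of Clifford loaders. They have other applications in \cite{KP22}, so we add a direct construction. For a unit vector $x\in\R^{n}$, a Clifford loader is a circuit for the operator
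\[
\Gamma(x)=\sum_{i\in[n]}x_{i}\,Z^{\otimes(i-1)}\otimes X\otimes I^{\otimes(n-i)},
\]
where $X$ and $Z$ are the Pauli matrices. We keep the binary tree of \cite{KP22}, but a single two-qubit gate at each node replaces both the fermionic gate and its parity circuit. Storing the parity of a block in one qubit is an idea familiar from the encoding of Bravyi and Kitaev \cite{BK02}.

\begin{theorem}\label{thm:loader}
For every unit vector $x\in\R^{n}$, the operator $\Gamma(x)$ is implemented by a circuit on $n$ qubits with $2n-1$ one- and two-qubit gates and depth at most $2\lceil\log_{2}n\rceil+1$. The circuit can be found with $O(n)$ operations.
\end{theorem}

\begin{proof}
For $n=1$ we have $\Gamma(x)=\pm X$. For $n>1$ and $i\le n/2$, write $(x_{2i-1},x_{2i})=y_{i}(c_{i},s_{i})$ with $c_{i}^{2}+s_{i}^{2}=1$. If $n$ is odd, also put $y_{(n+1)/2}=x_{n}$. Then $y\in\R^{\lceil n/2\rceil}$ is a unit vector.

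The real symmetric matrix $M_{i}=c_{i}\,X\otimes I+s_{i}\,Z\otimes X$ squares to the identity, and it exchanges the span of $\ket{00},\ket{11}$ with the span of $\ket{01},\ket{10}$. So the rules
\[
V_{i}\ket{0b}=\ket{bb},\qquad V_{i}\ket{1b}=M_{i}\ket{bb}\qquad(b=0,1)
\]
define an orthogonal two-qubit gate, and they show that
\[
V_{i}(X\otimes I)V_{i}^{T}=M_{i},\qquad V_{i}(Z\otimes I)V_{i}^{T}=Z\otimes Z.
\]
Let $V$ be the layer that applies each $V_{i}$ to qubits $2i-1$ and $2i$, and let $\Gamma(y)$ act on the odd-numbered qubits. For $i\le n/2$, conjugation by $V$ takes the $i$-th term of $\Gamma(y)$ to $y_{i}\,Z^{\otimes(2i-2)}\otimes M_{i}\otimes I^{\otimes(n-2i)}$, which is the sum of terms $2i-1$ and $2i$ of $\Gamma(x)$. If $n$ is odd, it takes the last term of $\Gamma(y)$ to the last term of $\Gamma(x)$. Hence $\Gamma(x)=V\,\Gamma(y)\,V^{T}$. This step costs $2\lfloor n/2\rfloor$ gates, two layers and $O(n)$ operations, and the bounds follow by induction.
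\end{proof}

\noindent For $x=(1,\dots,1)/\sqrt{n}$, the operator $\Gamma(x)$ is the normalized Dirac operator of the complete simplicial complex. Theorem \ref{thm:loader} thus supplies the depth $O(\log n)$ circuit that \cite{KP22} uses for topological data analysis. It also gives linear pre-processing for orthonormal columns, through the following product formula. The formula and the norm argument in its proof are from \cite{KP22}.

\begin{corollary}
If $A$ has orthonormal columns $a^{1},\dots,a^{d}$, then $\Gamma(a^{1})\cdots\Gamma(a^{d})\ket{0^{n}}=\ket{A}$. For such $A$, a determinant sampling circuit with $O(nd)$ gates and depth $O(d\log n)$ can be found with $O(nd)$ operations.
\end{corollary}

\begin{proof}
We use induction on $d$, the case $d=1$ being immediate. Let $B$ be $A$ without its first column, so that we must show $\Gamma(a^{1})\ket{B}=\ket{A}$. For $S=\{i_{1}<\dots<i_{d}\}$, the definition of $\Gamma$ and expansion along the first column give
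\[
\bra{S}\Gamma(a^{1})\ket{B}=\sum_{r=1}^{d}(-1)^{r-1}a^{1}_{i_{r}}\det(B_{S\setminus i_{r}})=\det(A_{S}).
\]
So the part of Hamming weight $d$ in the unit vector $\Gamma(a^{1})\ket{B}$ is $\ket{A}$. This part has norm $1$ by Theorem \ref{thm:main}, or by the Cauchy--Binet identity, so all other amplitudes vanish. The costs follow by applying Theorem \ref{thm:loader} to each column.
\end{proof}

\end{document}
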